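# Interactivity in Locally Private Testing Is Governed by the Null Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when interactivity helps a locally differentially private hypothesis test. Joseph, Mao, Neel, and Roth showed that it does not help when both hypotheses are convex. We give conditions that involve only one of the two hypotheses. If the null is a single distribution, then for *every* set of alternatives a public-coin noninteractive test matches the sample complexity of the best fully interactive test, up to a universal constant. At constant error, this test asks all users the same yes-or-no question. We also determine the sample complexity, in terms of the bounded kernel that best separates the null from the alternatives.

We then consider compound nulls. Let $N$ be the largest number of null distributions that $O(n)$ users can tell apart. We convert any fully interactive test with $n$ users into a noninteractive test with $\tilde O(nN)$ users, again for an arbitrary alternative. The factor $N$ is necessary for every null that contains a known dummy component.

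## 1 Introduction

In the local model of differential privacy, users randomize their data before an analyst sees it. The analyst may fix all queries in advance, choose them adaptively but visit each user once, or return to users at will. These *noninteractive*, *sequentially interactive*, and *fully interactive* protocols are increasingly hard to deploy, and each step can save exponentially many users [18, 20]. It is therefore useful to recognize, from the statement of a problem, that interaction will not help.

Joseph, Mao, Neel, and Roth [17] gave one such criterion. If the null $H_0$ and the alternative $H_1$ of a testing problem are both convex and compact, then a noninteractive test is optimal up to constants, because one linear statistic separates the two sets.

Goodness-of-fit problems rarely meet this criterion. Their null is a single distribution, and their alternatives typically surround it, as when one tests for uniformity or for a signal planted at an unknown location. Interaction looks valuable here, since a protocol could search for the deviation and then concentrate its queries on it. We ask whether it ever is. More generally, *given the null hypothesis alone, how much can interactivity save?*

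### 1.1 Our Results

Throughout, data are i.i.d. and $0<\varepsilon\le1$. As in [17], noninteractive protocols may use public coins. Our results concern sample complexity and not running time.

**Simple Nulls.** For a distribution $P_0$ and any set of distributions $H_1$, let
$$\rho=\sup_v\ \inf_{P\in H_1}\ \big\|\mathbb E_P[v]-\mathbb E_{P_0}[v]\big\|,$$
where $v$ ranges over maps from the data domain to the unit ball of a Hilbert space.

1. **Upper Bounds:** A noninteractive test achieves error $\beta$ with $O(\log(1/\beta)/(\varepsilon^2\rho^2))$ users, each sending one bit. For $\beta=1/3$, all users answer the same randomly chosen question.
2. **Lower Bounds:** Every fully interactive test needs $\Omega(\log(1/\beta)/(\varepsilon^2\rho^2))$ users, however many rounds it takes. At constant error this extends to $(\varepsilon,\delta)$-privacy with $\delta\le c/n$.

The constants are universal, so interactivity never saves more than a constant factor against a simple null (Theorem 3.3). As an application, testing uniformity on $[0,1)$ against Kolmogorov–Smirnov distance $\alpha$ takes $\Theta(\log^2(1/\alpha)/(\varepsilon^2\alpha^2))$ users in all three models.

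**Compound Nulls.** Let $N(H_0,n)$ be the largest number of distributions in $H_0$ that a private protocol with $n$ users can tell apart.

1. **Upper Bounds:** For every totally bounded $H_0$ and every $H_1$, a fully interactive test with $n$ users can be made noninteractive with $nN\cdot\mathrm{polylog}(nN)$ users, where $N=N(H_0,O(n))$ (Theorem 4.4).
2. **Lower Bounds:** Suppose that, under the null, half of the users hold uniformly random dummy records. Then some alternative can be tested interactively with $O(n)$ users but needs $\Omega(n\cdot N(H_0,n))$ users without interaction (Section 5).

For example, the worst-case cost of removing interaction is a factor $\tilde\Theta((\varepsilon\sqrt n)^d)$ when the null has fixed affine dimension $d$. Already for a line segment, $n$ users can become $\varepsilon n^{3/2}$. So convexity of just one hypothesis does not suffice in the theorem of [17].

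### 1.2 Related Work

The closest result is the theorem of [17] on convex hypotheses. Its lower bound builds on Duchi, Jordan, and Wainwright [10] and Braverman et al. [9]. Ghazi et al. [15] describe optimal randomizers when both hypotheses are simple. Fully interactive lower bounds that match noninteractive protocols are known for several estimation problems [11, 21]. Edmonds, Nikolov, and Ullman [12] use factorization through Hilbert space to characterize noninteractive query release.

Among nonconvex problems, uniformity testing in total variation is the best understood. Acharya et al. [1] gave an optimal public-coin test based on random subsets, and private-coin tests are polynomially worse [3]. Our theorem therefore needs public coins. Sequential interaction does not improve the public-coin rate for uniformity testing [2, 5, 8]. We extend this conclusion to every simple null, every alternative, and full interaction. Privacy matters here: under other constraints on the messages, interaction does help to test uniformity [2].

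The idea of running an adaptive algorithm on the null to extract nonadaptive queries appears in the statistical query model; see Feldman [14]. Transferring it through the simulations of [20] loses polynomial factors for sequential protocols. For fully interactive protocols, the number of statistical queries can be exponential in the number of users [18], so that route gives no comparable bound.

Our parameter $\rho$ is an optimized maximum mean discrepancy [16]. The existence of a rounding like the one in Lemma 3.2 is in essence Maurey's strengthening of Grothendieck's theorem: operators from $L_1$ to a Hilbert space are $0$-summing [22]. We give a short explicit construction, reminiscent of random Fourier features [23]. Section 4 uses Shannon's random coding argument [24], and rejection sampling of publicly drawn messages as in Bassily and Smith [7].

## 2 Preliminaries

Data lie in a measurable space $\mathcal X$. We write $P(f)=\int f\,dP$, also for signed $P$ and vector-valued $f$. Logarithms are natural, and $b=e^\varepsilon-1\le2\varepsilon$.

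**Definition 2.1.** A *protocol* draws public coins. It then repeatedly selects a user and a randomizer, based on the coins and the messages so far, until it halts. The selected user applies the randomizer to their datum and publishes the result. The *transcript* $\pi$ consists of the coins and the messages.

The protocol is *$\varepsilon$-locally private* if changing one datum changes the probability of any set of transcripts by a factor of at most $e^\varepsilon$. A general protocol is called *fully interactive*. It is *sequentially interactive* if no user is selected twice, and *noninteractive* if the selections depend only on the coins.

All protocols are $\varepsilon$-locally private unless stated otherwise. Let $\Pi_D$ be the transcript distribution when the data are i.i.d. from $D$. A *test with error $\beta$* accepts with probability at least $1-\beta$ for every $D\in H_0$, and at most $\beta$ for every $D\in H_1$. When analyzing a given protocol we write as though transcripts were discrete. In general, probabilities should be read as densities.

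A *question* is a function $f:\mathcal X\to[-1,1]$. A user answers it by publishing a random sign with mean $\tanh(\varepsilon/2)f(x)$. This is randomized response applied to a random rounding of $f(x)$, so it is $\varepsilon$-private. Since $\tanh(\varepsilon/2)\ge\varepsilon/3$, Hoeffding's inequality gives the following.

**Fact 2.1.** *The answers of $\lceil18\log(2/\gamma)/(\varepsilon\tau)^2\rceil$ users to $f$ estimate $D(f)$ to within $\tau$, except with probability $\gamma$.*

As is standard, the probability of a transcript factors as $c(\pi)\prod_{i=1}^nL_i(\pi,x_i)$, where $L_i$ is the product of the probabilities of user $i$'s messages. By privacy, the same transcripts are possible on all datasets, and on these transcripts $L_i(\pi,x)\le e^\varepsilon L_i(\pi,x')$. Given a *reference distribution* $Q$, define
$$z_i(x)=z_i(\pi,x)=\frac{L_i(\pi,x)}{Q(L_i(\pi,\cdot))}-1 .$$

**Lemma 2.2.** *For every protocol and all distributions $Q$ and $D$:*

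1. *$Q(z_i)=0$ and $e^{-\varepsilon}\le1+z_i\le e^\varepsilon$. In particular, $|z_i|\le b$.*
2. *$\Pi_D(\pi)=\Pi_Q(\pi)\prod_i(1+D(z_i))$.*
3. *$\mathbb E_{\pi\sim\Pi_Q}\big[\prod_{i\in I}z_i(x)\big]=0$ for every $x$ and every nonempty $I\subseteq[n]$.*
4. *$\mathrm{KL}(\Pi_Q\|\Pi_D)\le\sum_i\mathbb E_{\pi\sim\Pi_Q}[D(z_i)^2]$.*

*Proof.* The first two items follow from the factorization.

For $I'\subseteq[n]$, the function $\Pi_Q(\pi)\prod_{i\in I'}(1+z_i(x))$ is the transcript distribution when the users in $I'$ hold $x$ and the others draw from $Q$. It therefore sums to one. Inclusion–exclusion over $I'\subseteq I$ gives item 3.

By items 2 and 3,
$$\mathrm{KL}(\Pi_Q\|\Pi_D)=\sum_i\mathbb E_{\pi\sim\Pi_Q}\big[D(z_i)-\log(1+D(z_i))\big].$$
Item 4 follows because $t-\log(1+t)\le t^2$ for $t\ge e^{-1}-1$. ∎

## 3 From Full Interactivity to a Single Question

In this section $H_0=\{P_0\}$, and $H_1$ is any nonempty set of distributions.

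**Definition 3.1.** An *embedding* is a measurable map $v$ from $\mathcal X$ to the unit ball of a separable real Hilbert space. The *kernel separation* of the testing problem is
$$\rho=\sup_v\inf_{P\in H_1}\|P(v)-P_0(v)\|.$$

Note that $\rho\le\inf_{P\in H_1}\|P-P_0\|_1\le2$. When $\mathcal X$ and $H_1$ are finite, $\rho^2$ is the value of a semidefinite program in the Gram matrix of $v$.

The argument has two parts.

1. **Protocols are embeddings.** Run the protocol on the null, and represent a datum by its effect on the likelihood of each transcript. This one embedding separates the null from every alternative that the protocol detects.
2. **Embeddings can be rounded.** One random question preserves a constant fraction of the embedded distance between any two distributions, however small that distance is.

### 3.1 Step 1: From Protocols to Embeddings

**Lemma 3.1.** *Every fully interactive test with error $\beta\le1/3$ has*
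$$n\ge\frac{\log(1/\beta)}{24\,\varepsilon^2\rho^2}.$$

*Proof.* Take $P_0$ as the reference distribution and set
$$v(x)=\frac1{b\sqrt n}\big(z_1(\cdot,x),\dots,z_n(\cdot,x)\big)\in L_2(\Pi_{P_0})^n .$$
By item 1 of Lemma 2.2, $v$ is an embedding and $P_0(v)=0$. For every $P\in H_1$, item 4 and data processing give
$$nb^2\|P(v)\|^2\ \ge\ \mathrm{KL}(\Pi_{P_0}\|\Pi_P)\ \ge\ (1-2\beta)\log\frac{1-\beta}\beta\ \ge\ \frac16\log\frac1\beta .$$
The embedding does not depend on $P$, so $nb^2\rho^2\ge\frac16\log(1/\beta)$. Finally, $b\le2\varepsilon$. ∎

### 3.2 Step 2: From Embeddings to Questions

A natural way to obtain a question is to project $v(x)$ on a Gaussian direction and clip the result. The usual analysis clips at height about $\sqrt{\log(1/\rho)}$, to keep the bias below the signal. This costs a logarithmic factor in users.

We avoid that loss by replacing the linear projection with a rougher Gaussian process, essentially Lévy's Brownian motion indexed by $v(x)$. All powers of its covariance are dominated by multiples of the covariance itself. As a result, a bounded nonlinearity introduces only a small *relative* error.

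**Lemma 3.2 (Rounding).** *For every embedding $v$ there is a random question $f$ such that, for all distributions $P$ and $Q$,*
$$\mathbb P\Big[\,|P(f)-Q(f)|\ge\tfrac1{100}\|P(v)-Q(v)\|\,\Big]\ge\tfrac34 .$$

*Proof.* Appending the coordinate $\sqrt{1-\|v(x)\|^2}$ can only increase $\|P(v)-Q(v)\|$. We may therefore assume that $\|v(x)\|=1$ for all $x$.

Call $A(x,x')$ a *kernel* if it equals $\langle u(x),u(x')\rangle$ for an embedding $u$. Pointwise products of kernels are kernels, by taking tensor products. Countable convex combinations of kernels are kernels, by taking direct sums. With $\Delta=P-Q$, write $[A]=\iint A\,d\Delta\,d\Delta$. For a kernel, $[A]=\|\Delta(u)\|^2\ge0$.

**The covariance.** Define
$$K_0(x,x')=\langle v(x),v(x')\rangle,\qquad K=1-\sqrt{1-K_0}.$$
The Taylor coefficients of $1-\sqrt{1-t}$ are nonnegative and sum to one. Hence $K$ is a kernel, and $K(x,x)=1$. Squaring $1-K$ gives $2K=K_0+K^2$, and so
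$$2[K^j]=[K_0K^{j-1}]+[K^{j+1}]\qquad(j\ge1).$$
Both terms on the right are nonnegative. It follows that
$$[K]\ge\tfrac12[K_0]=\tfrac12\|\Delta(v)\|^2,\qquad[K^j]\le2^{j-1}[K].\tag{1}$$

**The question.** Let $a=1/40$. Write $K(x,x')=\sum_ku_k(x)u_k(x')$, draw independent standard Gaussians $g_k$, and set
$$G(x)=\sqrt a\sum_kg_ku_k(x),\qquad f(x)=\sin G(x).$$
For each $x$ the series converges almost surely and in $L_2$. Where it diverges, we put $G(x)=0$. Thus $G$ is a centered Gaussian process with covariance $aK$.

**The analysis.** Decompose $f=e^{-a/2}G+h$. The main term $e^{-a/2}\Delta(G)$ is a centered Gaussian with variance $\sigma^2=ae^{-a}[K]$. If $\sigma=0$, the claim is trivial by (1), so assume $\sigma>0$.

The Gaussian characteristic function and Gaussian integration by parts give, respectively,
$$\mathbb E[\sin G(x)\sin G(x')]=e^{-a}\sinh(aK(x,x')),$$
$$\mathbb E[G(x')\sin G(x)]=e^{-a/2}aK(x,x').$$
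So $h$ has covariance $e^{-a}(\sinh(aK)-aK)$. By (1),
$$\mathbb E[\Delta(h)^2]=e^{-a}\sum_{j=3,5,\dots}\frac{a^j[K^j]}{j!}\le\sigma^2\Big(\frac{\sinh2a}{2a}-1\Big)\le a^2\sigma^2 .$$

The main term is smaller than $\sigma/5$ in absolute value with probability at most $2/(5\sqrt{2\pi})<0.16$. By Chebyshev's inequality, $|\Delta(h)|>\sigma/10$ with probability at most $100a^2=1/16$. With probability at least $3/4$ neither event occurs, and then
$$|\Delta(f)|\ge\frac\sigma{10}\ge\frac1{10}\sqrt{\frac{ae^{-a}}2}\,\|\Delta(v)\|\ge\frac{\|\Delta(v)\|}{100}.\qquad∎$$

### 3.3 Combining the Steps: The Optimal Test

> **Algorithm 1: Single-question test**
> 1. Fix an embedding $v$ with $\|P(v)-P_0(v)\|\ge\rho/2$ for all $P\in H_1$. Let $\tau=\rho/200$.
> 2. Draw $f$ as in Lemma 3.2, using public coins.
> 3. Ask every user the question $f$. Estimate $D(f)$ to within $\tau/3$, with failure probability $1/12$.
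> 4. Accept if and only if the estimate is within $\tau/2$ of $P_0(f)$.

**Theorem 3.3.** *For every $P_0$, every $H_1$, and every $\beta\le1/3$, the sample complexity of testing $P_0$ against $H_1$ with error $\beta$ is*
$$\Theta\!\left(\frac{\log(1/\beta)}{\varepsilon^2\rho^2}\right)$$
*in each of the noninteractive, sequentially interactive, and fully interactive models. The implied constants are universal. If $\rho=0$, no test exists.*

*Proof.* Lemma 3.1 gives the lower bound.

Algorithm 1 is noninteractive and queries each user once. By Fact 2.1 it uses $O(1/(\varepsilon\rho)^2)$ users. Under $P_0$ it errs with probability at most $1/12$. Under $P\in H_1$, Lemma 3.2 gives $|P(f)-P_0(f)|\ge\tau$ with probability at least $3/4$, so the error is at most $1/4+1/12=1/3$. The majority vote of $O(\log(1/\beta))$ independent parallel copies has error $\beta$. ∎

The theorem reduces a question about protocols to a calculation about distributions. We carry out one such calculation in Appendix A.1.

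**Corollary 3.4.** *Let $P_0$ be uniform on $[0,1)$, and let $H_1=\{P:\sup_t|P([0,t))-t|\ge\alpha\}$. For $\alpha$ below a universal constant, the sample complexity in all three models is*
$$\Theta\!\left(\frac{\log^2(1/\alpha)\log(1/\beta)}{\varepsilon^2\alpha^2}\right).$$

## 4 Compound Null Hypotheses

Against a compound null, an interactive protocol can first learn which null distribution is plausible and then choose a question suited to it. We show that the resulting advantage is essentially the largest possible.

**Definition 4.1.** The *identification number* $N(H_0,n)$ is the largest $N$ with the following property. There are $P_1,\dots,P_N\in H_0$ and a fully interactive protocol with $n$ users that, for each $j$, outputs $j$ with probability at least $2/3$ on data from $P_j$.

This number is finite, because any two transcript distributions are within a factor $e^{\varepsilon n}$ of each other.

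Fix a protocol $\mathcal A$ with $n$ users. Our reduction runs $\mathcal A$ on synthetic data from a random null $Q$. It then uses real users to estimate how likely the resulting transcript would be under the true distribution $D$. Three facts make this work.

1. **Transcripts reveal little about the null.** With constant probability, a transcript is at most $O(N)$ times as likely under the null that generated it as under a random null.
2. **Shared transcripts have small discrepancy.** If a transcript is plausible under both $Q$ and $D$, then $\sum_iD(z_i)^2$ is small.
3. **Small discrepancy makes the likelihood cheap to estimate.** Estimating each of its $n$ factors to accuracy $1/\sqrt n$ would take about $n^2$ users. We need only $\tilde O(n)$.

### 4.1 Step 1: Transcripts Rarely Single Out a Null

Let $N=N(H_0,n)$ and $M=30(N+1)$. For a finitely supported prior $\mu$ on $H_0$, let $\nu=\mathbb E_{Q\sim\mu}[\Pi_Q]$. Say that $\pi$ *singles out* $D$ if $\Pi_D(\pi)>M\nu(\pi)$.

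**Lemma 4.1.** *If $D\sim\mu$ and $\pi\sim\Pi_D$, then with probability at least $1/10$ the transcript $\pi$ does not single out $D$.*

*Proof.* Suppose otherwise. Draw $P_1,\dots,P_{2(N+1)}$ independently from $\mu$. Decode a transcript as $j$ if $j$ is the only index for which it singles out $P_j$.

A transcript generated from $P_j$ has marginal distribution $\nu$ and is independent of $P_{j'}$ for $j'\ne j$. It therefore singles out $P_{j'}$ with probability at most $1/M$. The expected decoding error is at most
$$\frac1{10}+\frac{2(N+1)}M=\frac16 .$$
Fix a draw whose average error is at most $1/6$. At least $N+1$ of its indices have error at most $1/3$. This contradicts the definition of $N$. ∎

### 4.2 Step 2: Bounding the Discrepancy

Given a reference $Q$, a distribution $D$, and a transcript $\pi$, define the *discrepancy* $w\in\mathbb R^n$ by $w_i=D(z_i)$.

**Lemma 4.2.** *For all $Q$, $D$, and $\lambda>0$,*
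$$\sum_{\pi:\ \|w\|^2>\lambda}\sqrt{\Pi_Q(\pi)\Pi_D(\pi)}\le e^{-\lambda/30}.$$

*Proof.* Since $(2+w_i)^2\le(1+e)^2<15$,
$$\frac{1+w_i}{(1+w_i/2)^2}=1-\frac{w_i^2}{(2+w_i)^2}\le e^{-w_i^2/15}.$$
Apply item 2 of Lemma 2.2 to $D$ and to $(Q+D)/2$. This gives
$$\sqrt{\Pi_Q(\pi)\Pi_D(\pi)}=\Pi_Q(\pi)\prod_i\sqrt{1+w_i}\le e^{-\|w\|^2/30}\,\Pi_{(Q+D)/2}(\pi).$$
Summing over the transcripts with $\|w\|^2>\lambda$ proves the lemma. ∎

### 4.3 Step 3: Estimating the Likelihood of a Transcript

**Lemma 4.3.** *Let $Q$ be known and let $\lambda\ge2+\log n$. There is a noninteractive procedure that draws $\pi\sim\Pi_Q$ with public coins, queries $O(n\lambda^6)$ users, and outputs $\hat r\ge0$ with the following guarantee. For every $D$, except with probability $e^{-\lambda}$ over $\pi$ and all other randomness, the ratio $r=\Pi_D(\pi)/\Pi_Q(\pi)$ satisfies*

1. *$\hat r\le2r$, and*
2. *$\hat r\ge r/2$ if $\|w\|^2\le\lambda$.*

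*Proof.* Let $\eta=1/(100\sqrt\lambda)$ and $\xi=1/(100\lambda)$. Let $A$ be a large constant.

**Signed sums.** We first show that, for any fixed $s\in\{\pm1\}^n$, we can estimate $\langle s,w\rangle$ to within $\eta$, with failure probability $e^{-A\lambda}$, using $O(n\lambda^3)$ users.

Let $F(x)=\sum_is_iz_i(x)$. Then $D(F)=\langle s,w\rangle$ and $|F|\le2n$. Following Azuma [6], we use convexity to write
$$e^{ts_iz_i(x)}\le\cosh(tb)+\frac{s_iz_i(x)}b\sinh(tb).$$
Multiply these inequalities over $i$ and apply item 3 of Lemma 2.2. This gives $\mathbb E_\pi[e^{tF(x)}]\le\cosh(tb)^n\le e^{nt^2b^2/2}$. Hence for every $x$ and $B>0$,
$$\mathbb P_\pi[|F(x)|>B]\le2e^{-B^2/(2nb^2)}.$$

Let $\bar F$ be $F$ clipped to $[-B,B]$, where $B=C_1b\sqrt{n\lambda}$. Then
$$\mathbb E_\pi|D(F)-D(\bar F)|\le4ne^{-C_1^2\lambda/2}.$$
For a large enough constant $C_1$, Markov's inequality bounds the clipping error by $\eta/2$, except with probability $e^{-A\lambda}/2$. Now ask the question $\bar F/B$. By Fact 2.1, $O(B^2\lambda/(\varepsilon\eta)^2)=O(n\lambda^3)$ users estimate $D(\bar F)$ to within $\eta/2$ with the same failure probability.

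**The measurements.** We make three measurements in parallel, using fresh users for each question.

- *The sum.* Estimate $\sum_iw_i$ to within $\eta$, and call the result $\hat S$.

- *The norm.* Draw $k=O(\lambda^3)$ independent uniform sign vectors $s^j$, and let $\ell^2=\frac1k\sum_j\langle s^j,w\rangle^2$. The Johnson–Lindenstrauss bound for random signs [4] states that $|\ell^2-\|w\|^2|\le\xi\|w\|^2$ except with probability $2e^{-k\xi^2/12}$. Choose $k$ so that this probability is at most $e^{-A\lambda}$. Estimate each $\langle s^j,w\rangle$ to within $\eta$, and let $\hat\ell$ be the root mean square of the estimates. Then
$$\big|\hat\ell-\|w\|\big|\le\eta+\xi\|w\|.\tag{2}$$

- *The coordinates.* Estimate each $w_i$ to within $\xi$, with failure probability $e^{-A\lambda}$, by asking $O(\lambda^3)$ users the question $z_i/b$. Project the estimate onto $[e^{-\varepsilon}-1,e^\varepsilon-1]$. Among the points within $\xi$ of the result, let $\tilde w_i$ be the one nearest to zero. Then $\tilde w_i$ lies between $0$ and $w_i$, and $|\tilde w_i-w_i|\le2\xi$.

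In total we use $O(n\lambda^6)$ users. For large $A$, all measurements succeed except with probability $(n+k+2)e^{-A\lambda}\le e^{-\lambda}$. Assume from now on that they do.

**The estimate.** Let $g(t)=\log(1+t)-t+t^2/2$. By Lemma 2.2,
$$\log r=\sum_iw_i-\tfrac12\|w\|^2+\sum_ig(w_i).$$
If $\hat\ell>2\sqrt\lambda$, output $\hat r=0$. By (2), this does not happen when $\|w\|^2\le\lambda$. Otherwise output
$$\hat r=\exp\Big(\hat S-\tfrac12\hat\ell^2+\sum_ig(\tilde w_i)\Big).$$
In this case (2) gives $\|w\|\le3\sqrt\lambda$, and then $|\hat\ell-\|w\||\le4\eta$. We bound the errors in the three terms of the exponent.

- The first term has error at most $\eta\le0.01$.
- The second has error at most $\frac12\cdot4\eta\cdot5\sqrt\lambda=0.1$.
- Between $0$ and $w_i$ we have $0\le g'(t)=t^2/(1+t)\le ew_i^2$. So the third term has error at most $2e\xi\|w\|^2<0.5$.

The total error is less than $\log2$, which proves both guarantees. ∎

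### 4.4 Combining the Steps: The Complete Reduction

We first build a weak test for each prior on the null. It rarely outputs 1, but does so noticeably more often under the prior than under any alternative.

> **Algorithm 2: Weak test for a prior $\mu$**
> 1. Draw $Q\sim\mu$, using public coins.
> 2. Run the procedure of Lemma 4.3 with $\lambda=30\log(10^4Mn)$, obtaining $\pi$ and $\hat r$.
> 3. If $\mathcal A$ rejects on $\pi$, output 0.
> 4. Otherwise output 1 with probability $\min\{1,\ \hat r\,\Pi_Q(\pi)/(M\nu(\pi))\}$, and 0 with the remaining probability.

**Theorem 4.4.** *There is a universal constant $C$ such that the following holds. Let $H_0$ be totally bounded in total variation, as it always is when $\mathcal X$ is finite, and let $H_1$ be arbitrary. Suppose a fully interactive test with $n$ users has error $1/3$. Then some noninteractive test has error $1/3$ and uses*
$$O\big(nN\log^6(2nN)\big)$$
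*users, where $N=N(H_0,Cn)$. Each user sends one bit.*

*Proof.* A majority vote of $C$ runs reduces the error to $10^{-4}$. Call the resulting test $\mathcal A$, and from now on let $n$ denote its number of users. Let $p(D)$ be the probability that Algorithm 2 outputs 1 on data from $D$. Put $\theta=10^{-3}/M$, and note that $e^{-\lambda}\le\theta/10$.

**1. Alternatives.** For $D\in H_1$, the first guarantee of Lemma 4.3 gives
$$p(D)\le e^{-\lambda}+\sum_Q\mu(Q)\sum_{\pi\text{ accepting}}\Pi_Q(\pi)\frac{2\Pi_D(\pi)}{M\nu(\pi)}=e^{-\lambda}+\frac2M\Pi_D(\text{accept})\le\theta .$$

**2. Nulls on average.** Call a triple $(D,Q,\pi)$ *good* if $\pi$ is accepting, $\pi$ singles out neither $D$ nor $Q$, and $\|w\|^2\le\lambda$. If the triple is good and the estimation succeeds, the output is 1 with probability at least $\Pi_D(\pi)/(2M\nu(\pi))$, a quantity that is at most $1/2$. Hence
$$\mathbb E_{D\sim\mu}[p(D)]\ge\frac{J(\text{good})}{2M}-e^{-\lambda},$$
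where
$$J(D,Q,\pi)=\frac{\mu(D)\Pi_D(\pi)\,\mu(Q)\Pi_Q(\pi)}{\nu(\pi)}.$$
Here $J$ is a probability distribution. It draws $\pi\sim\nu$, and then draws $D$ and $Q$ independently from the posterior given $\pi$. We bound three probabilities under $J$.

- By Lemma 4.1 and Jensen's inequality, $\pi$ singles out neither distribution with probability at least $1/100$.
- The transcript is rejecting with probability at most $10^{-4}$.
- If $\pi$ singles out neither distribution, then $\Pi_D(\pi)\Pi_Q(\pi)/\nu(\pi)\le M\sqrt{\Pi_D(\pi)\Pi_Q(\pi)}$. By Lemma 4.2, the probability that $\pi$ singles out neither and $\|w\|^2>\lambda$ is at most $Me^{-\lambda/30}\le10^{-4}$.

Thus $J(\text{good})\ge0.0098$, and $\mathbb E_{D\sim\mu}[p(D)]\ge4.8\,\theta$.

**3. Removing the prior.** Let $n'=O(n\lambda^6)$ bound the number of users in Algorithm 2. This bound does not depend on $\mu$. Let $\mathcal F\subseteq H_0$ be a finite $(\theta/n')$-net in total variation.

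Consider all noninteractive protocols with at most $n'$ one-bit users that output 1 with probability at most $\theta$ on every alternative. This class is closed under public-coin mixtures, so its vectors of output probabilities on $\mathcal F$ form a convex subset of $[0,1]^{\mathcal F}$. By parts 1 and 2, every prior on $\mathcal F$ gives some member of the class an average of at least $4.8\,\theta$.

By the minimax theorem, a single member outputs 1 with probability at least $4\theta$ on every distribution in $\mathcal F$. By the choice of net, it does so with probability at least $3\theta$ on every distribution in $H_0$.

**4. Amplification.** Run $O(1/\theta)=O(N)$ copies of this protocol in parallel, and accept if at least a $2\theta$ fraction output 1. A Chernoff bound gives error $1/3$. The total number of users is $O(nN\lambda^6)$. ∎

## 5 Separating Interactive and Noninteractive Tests

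We now show that the factor $N$ in Theorem 4.4 is necessary. Some assumption is needed to leave room for hard alternatives. For instance, when records are single bits, noninteractive randomized response is always optimal [19]. We make room by adding dummy users.

**Definition 5.1.** A null $H_0$ is *padded* if $\mathcal X=\mathcal X'\sqcup[0,1)$ and every $P\in H_0$ equals one half of Lebesgue measure on $[0,1)$.

Any null can be padded by mixing each of its members equally with the uniform distribution on a new copy of $[0,1)$.

### 5.1 The Hard Alternative

Let $H_0$ be padded, and suppose $N=N(H_0,n)\ge2$. Take $P_1,\dots,P_N$ and an identification protocol as in Definition 4.1. This protocol tests any $P_j$ against any other $P_{j'}$ with error $1/3$. By Lemma 3.1,
$$2\ge\|P_j-P_{j'}\|_1\ge\frac1{5\varepsilon\sqrt n}.\tag{3}$$
In particular, $\alpha=1/(10\varepsilon\sqrt n)$ is at most 1.

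For $x\in[0,1)$, let $\chi_j(x)\in\{\pm1\}$ encode the $j$-th binary digit of $x$. Set $\chi_j=0$ on $\mathcal X'$. Let $P_j'$ have density $1+\alpha\chi_j$ with respect to $P_j$, and define
$$H_1=\{P_1',\dots,P_N'\}.$$
The index $j$ thus determines which digit of the dummy records is biased.

### 5.2 An Upper Bound for Interactive Tests

**Theorem 5.1.** *A fully interactive test with $O(n)$ users distinguishes $H_0$ from $H_1$ with error $1/3$.*

*Proof.* Run the identification protocol twice, on fresh users. For each output $j$, use $O(n)$ further users to estimate $D(\chi_j)$ to within $\alpha/5$, with failure probability $1/24$. Reject if either estimate exceeds $\alpha/4$.

Every $D\in H_0$ has $D(\chi_j)=0$ for all $j$. So the error under the null is at most $1/12$.

Now let $D=P_j'$. We have $D(\chi_j)=\alpha/2$ and $\|P_j'-P_j\|_1=\alpha/2$. By Lemma 2.2, the identification protocol satisfies
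$$\mathrm{KL}(\Pi_{P_j}\|\Pi_{P_j'})\le n(b\alpha/2)^2\le1/100 .$$
By Pinsker's inequality, each run still outputs $j$ with probability at least $1/2$. The error is at most $1/4+1/12=1/3$. ∎

### 5.3 A Lower Bound for Noninteractive Tests

**Theorem 5.2.** *Every noninteractive test of $H_0$ against $H_1$ with error $1/3$ uses $\Omega(nN)$ users.*

*Proof.* Suppose the test has $n'$ users. Condition on the public coins. Each user's messages together form one $\varepsilon$-private randomizer $R$.

Let $m(y)=\inf_xR(y\mid x)$. Then $0\le R(y\mid x)-m(y)\le b\,m(y)$ and $\sum_ym(y)\le1$. The functions $\chi_j$ are orthonormal on $[0,1)$ and have mean zero. Bounding KL divergence by $\chi^2$ divergence and applying Bessel's inequality gives
$$\sum_{j=1}^N\mathrm{KL}(RP_j'\,\|\,RP_j)\le\sum_y\frac{\alpha^2}{4m(y)}\sum_{j=1}^N\Big(\int_0^1R(y\mid x)\chi_j(x)\,dx\Big)^2\le\frac{\alpha^2b^2}4\le\frac1{100n}.$$
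Summing over the users and averaging over the coins yields
$$\sum_{j=1}^N\mathrm{KL}(\Pi_{P_j'}\|\Pi_{P_j})\le\frac{n'}{100n}.$$
The test separates $P_j'$ from $P_j$, so each term on the left is at least $2/9$ by Pinsker's inequality. Therefore $n'=\Omega(nN)$. ∎

**Corollary 5.3.** *Fix $d\ge1$, and let $\varepsilon^2n$ be sufficiently large. Consider the problems that have a fully interactive test with $n$ users and whose null lies in a $d$-dimensional affine space. The largest noninteractive sample complexity among them is $\tilde\Theta\big(n(\varepsilon\sqrt n)^d\big)$. The lower bound holds for a compact convex null.*

*Proof.* The separation bound (3) does not use padding. A volume argument therefore gives $N(H_0,n)\le(1+20\varepsilon\sqrt n)^d$, and Theorem 4.4 gives the upper bound.

For the lower bound, pad the set of all distributions on $d+1$ points. Asking $d$ indicator questions estimates all the probabilities to within $O_d(1/(\varepsilon\sqrt n))$. This identifies the points of a grid of size $\Omega_d((\varepsilon\sqrt n)^d)$. Now apply Theorems 5.1 and 5.2, rescaling $n$ by a constant. ∎

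## A Appendix

### A.1 Proof of Corollary 3.4

By Theorem 3.3, it suffices to show that $\rho=\Theta(\alpha/\log(1/\alpha))$. Write $S_m=\sum_{k\le m}1/k$ and $\hat P(k)=\int e^{2\pi ikx}\,dP(x)$.

**Lower bound on $\rho$.** The Erdős–Turán inequality [13] states that, for a universal constant $C_0$, every distribution $P$ on $[0,1)$, and every $m\ge1$,
$$\sup_t|P([0,t))-t|\le C_0\Big(\frac1m+\sum_{k=1}^m\frac{|\hat P(k)|}k\Big).$$
Take $m=\lceil2C_0/\alpha\rceil$ and $v(x)=\big(e^{2\pi ikx}/\sqrt{kS_m}\big)_{k\le m}$, viewed as a unit vector in $\mathbb R^{2m}$. Then $P_0(v)=0$. For $P\in H_1$, Jensen's inequality gives
$$\|P(v)\|=\Big(\sum_{k\le m}\frac{|\hat P(k)|^2}{kS_m}\Big)^{1/2}\ge\sum_{k\le m}\frac{|\hat P(k)|}{kS_m}\ge\frac\alpha{2C_0S_m}.$$

**Upper bound on $\rho$.** Now take $m=\lfloor\alpha^{-1/2}\rfloor$ and $c=4\pi\alpha/S_m$. For small $\alpha$ we have $cm\le1$. So for each $t\in[0,1)$, the function
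$$1+c\sum_{k\le m}\sin(2\pi k(x-t))$$
is the density of a distribution $Q_t$. The mass that $Q_t$ gives to the arc $[t,t+1/2)$ modulo 1 exceeds $1/2$ by
$$\frac c\pi\sum_{k\le m,\ k\text{ odd}}\frac1k\ge\frac{cS_m}{2\pi}=2\alpha .$$
Hence $Q_t\in H_1$. For any embedding $v$, Parseval's identity gives
$$\int_0^1\|Q_t(v)-P_0(v)\|^2\,dt=\frac{c^2}4\sum_{1\le|k|\le m}\|\hat v(k)\|^2\le\frac{c^2}4 .$$
Thus $\rho\le c/2=O(\alpha/\log(1/\alpha))$. ∎

### A.2 Approximate Privacy

In $(\varepsilon,\delta)$-local privacy, the bound in Definition 2.1 is relaxed by an additive $\delta$. Algorithm 1 remains optimal among such tests whenever $n\delta$ is below a universal constant.

**Theorem A.1.** *Every fully interactive $(\varepsilon,\delta)$-locally private test of $P_0$ against $H_1$ with error $1/3$ satisfies $n(\varepsilon^2\rho^2+\delta)=\Omega(1)$.*

*Proof.* Let $R_i(\cdot\mid x)$ be the transcript distribution when user $i$ holds $x$ and the others draw from $P_0$. Write $R_iP$ for its average over $x\sim P$, so that $R_iP_0=\Pi_{P_0}$. Lemma 2 of Braverman et al. [9], also used in [17], states that for a universal constant $C$ and every protocol,
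$$\big\|\sqrt{\Pi_P}-\sqrt{\Pi_{P_0}}\big\|_2^2\le C\sum_{i=1}^n\big\|\sqrt{R_iP}-\sqrt{R_iP_0}\big\|_2^2 .$$
For $P\in H_1$, the left side is at least the squared total variation distance, and hence at least $1/9$.

Let $\bar R_i(\pi\mid x)$ be $R_i(\pi\mid x)$ clipped to the interval $[e^{-\varepsilon}\Pi_{P_0}(\pi),\,e^\varepsilon\Pi_{P_0}(\pi)]$. By privacy, $\|R_i(\cdot\mid x)-\bar R_i(\cdot\mid x)\|_1\le2\delta$ for every $x$. Put $z_i=\bar R_i/\Pi_{P_0}-1$ on the support of $\Pi_{P_0}$, and build an embedding $v$ from these functions as in Lemma 3.1.

We use two elementary bounds: $(\sqrt s-\sqrt t)^2\le|s-t|$ for all $s,t\ge0$, and $|\sqrt s-\sqrt t|\le|s-t|$ for $s,t\ge1/e$. The triangle inequality through $\bar R_iP$ and $\bar R_iP_0$ then gives
$$\big\|\sqrt{R_iP}-\sqrt{R_iP_0}\big\|_2\le2\sqrt{2\delta}+\Big(\mathbb E_{\pi\sim\Pi_{P_0}}\big[(P(z_i)-P_0(z_i))^2\big]\Big)^{1/2}.$$
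Squaring and summing over $i$ yields
$$\frac1{9C}\le16n\delta+2nb^2\|P(v)-P_0(v)\|^2 .$$
The embedding $v$ does not depend on $P$. Taking the infimum over $P\in H_1$ completes the proof. ∎
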